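# How Large Are the D-SCORE Ratios on the Core of a Directed Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** D-SCORE clusters a directed network by entrywise ratios of singular vectors. Wang, Liang and Ji (2020) run it only on the core, the intersection of the largest components of $AA^T$ and $A^TA$, where no denominator vanishes. We determine how large the ratios are there. In the directed degree-corrected block model with hubs and bounded-degree nodes, they have a power-law tail of index $\log\rho/\log\lambda$. Here $\lambda$ is the ratio of the smallest to the largest nonzero singular value of $\mathbb EA$, and $\rho$ is the norm of $\mathbb EA$ on the discarded rows and columns. If $\rho>\lambda^2$, D-SCORE puts almost the whole core into one cluster for every diverging truncation level, although the singular vectors are consistent. If $\rho<\lambda^2$, this collapse does not occur, even without truncation.

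## 1. Introduction

Citation records, hyperlinks and email logs form directed networks in which a few nodes have very many links and most have only a handful. The directed degree-corrected block model (Directed-DCBM) describes this by giving each node a sending and a receiving parameter. D-SCORE (Ji and Jin, 2016) cancels these parameters by dividing the leading singular vectors of the adjacency matrix $A$ by the first one. It then truncates the ratios at $T_n=\log n$ and applies $k$-means.

Wang, Liang and Ji (2020), henceforth WLJ, proved an error bound for D-SCORE. They also observed extreme ratios in data and traced them to nodes outside the largest components of $AA^T$ and $A^TA$, where the denominators are zero up to rounding. Their intersection-with-attachment algorithm therefore clusters only the intersection of these components, called the core. This modification matters when many nodes have bounded degree, a case that their error bound does not cover.

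We ask whether passing to the core removes the extreme ratios. It does not, and the part of the network that is discarded determines how extreme the remaining ratios are.

### 1.1 Contribution

First, we find the tail index $\kappa$ of the ratios on the core and show that the largest ratio is $n^{1/\kappa+o(1)}$ (Theorem 1). Every $\kappa\in(0,\infty)$ occurs.

Second, we locate a phase transition of the algorithm. The $k$-means step collapses when $\kappa<2$ and does not when $\kappa>2$. For $k$-medians the transition is at $\kappa=1$ (Theorem 2). In a two-level model, $\kappa=2$ is the threshold for beating a random guess, whereas a constant truncation level beats it on both sides (Theorem 4).

Third, when $\kappa>2$ we prove an exponential error bound that needs neither truncation nor a lower bound on the smallest degree (Theorem 3).

Perturbation bounds alone cannot give these results, because at a low-degree node their error exceeds the denominator. We use them to control the hubs. Elsewhere we expand the singular vectors over paths to the hubs, on which each step multiplies the last ratio by about $1/\lambda$. The number of nodes at distance $\ell$ from the hubs decays like $\rho^\ell$, and these two rates produce the power law.

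### 1.2 Related Work

SCORE is due to Jin (2015). Jin, Ke and Luo (2022) proved an exponential error bound for it in undirected networks, and reported that truncation made little difference on their data. Ke and Jin (2022) recommend the level $\log n$, or an empirical quantile. The closest bounds on individual ratios are those of Ke and Wang (2022) for the regularized Laplacian. They allow severe heterogeneity, but cover only nodes whose expected degree is at least of order $\log n$. We know of no earlier result on the tail of the ratios at bounded-degree nodes.

Zhang and Rohe (2018) showed that dangling trees make spectral clustering with the normalized Laplacian return unbalanced cuts. There the trees corrupt the eigenvectors. Here the singular vectors are consistent, and the damage comes from the division. Blanchard, Jaffe and Zhivotovskiy (2025) showed that infinite variance can make $k$-means clusters extremely unbalanced for independent samples. Theorem 2 is a counterpart for the dependent, truncated rows of D-SCORE.

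Our proofs borrow the leave-one-out method (Abbe et al., 2020), loop erasure (Lawler and Limic, 2010), and the subcritical dual of a random graph, which also governs its diameter (Bollobás, Janson and Riordan, 2007). That exponential growth over a geometric time yields a power law is classical (Reed and Hughes, 2002).

## 2. Network Models

### 2.1 Directed-DCBM

There are $n$ nodes with labels $c_i\in\{1,\dots,K\}$, where $K\ge2$ is fixed. The entries $A(i,j)$ are independent Bernoulli variables with means
$$\Omega(i,j)=\theta(i)B(c_i,c_j)\delta(j),\qquad \theta,\delta\in(0,1]^n .$$
Let $\theta^{(k)},\delta^{(k)}$ be the restrictions of $\theta,\delta$ to community $k$. Let $d_i$ be the smaller of the expected out-degree and in-degree of node $i$. Put
$$\sigma=\|\theta\|\|\delta\|,\qquad Z=\max(\theta_{\max},\delta_{\max})\max(\|\theta\|_1,\|\delta\|_1).$$

### 2.2 Notations

Norms are Euclidean or spectral unless indicated. The positive constants $c,C$ may change between lines, and "whp" means with probability tending to one.

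Split node $i$ into two *twin vertices*, a sender $i^+$ and a receiver $i^-$. Join $i^+$ to $j^-$ when $A(i,j)=1$. This bipartite graph $G$ has adjacency matrix $M$, and we set $P=\mathbb EM$ and $W=M-P$. The principal submatrix of $P$ on a set $F$ is $P_F$.

The *type* of $i^\pm$ is $\tau(i^\pm)=(c_i,\pm)$. Define
$$m=(\|\theta\|_1+\|\delta\|_1)^2,\quad x_{i^+}=\sqrt m\,\theta(i),\quad x_{i^-}=\sqrt m\,\delta(i),\quad b=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Then $P_{uv}=b_{\tau(u)\tau(v)}x_ux_v/m$ and $\sum_vx_v=m$. We write $x(F)=\sum_{v\in F}x_v$.

### 2.3 Assumptions

Assumptions 1 and 2 are in force throughout.

**Assumption 1.** The matrix $B$ is fixed and non-singular, with entries in $(0,1]$.

**Assumption 2.**

1. $\|\theta^{(k)}\|^2\asymp\|\delta^{(k)}\|^2\asymp\sigma$ for every $k$.
2. There are a constant $\epsilon_0\in(0,1)$ and a sequence $\Delta$ with $Z\log n/\sigma\ll\Delta\le\sigma^{1-\epsilon_0}$ such that, for every type $a$, the set $H_a=\{v:\tau(v)=a,\ x_v\ge\Delta\}$ has $x(H_a)\ge cm$.
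3. Every community has at least $cn$ nodes with $d_i\ge c$.

We call the vertices of $H=\bigcup_aH_a$ *hubs*. Part 2 says that the signal dominates the noise and that hubs carry a positive share of the edges. The average degree may be bounded. We will use the immediate consequences
$$\log n\ll\Delta\ll\sigma\le Z,\quad x_v\le\min(2Z,\sqrt m),\quad cn\le m\le4n^2,\quad \sum_{\tau(v)=a}x_v^2\asymp\sigma m .$$
Also, the expected degree of $v$ is at most $x_v$, and its expected number of hub neighbors is at least $cx_v$.

The next assumption is used only for lower bounds on the tail.

**Assumption 3.** At least $cn$ nodes satisfy $c\le d_i\le C$.

## 3. Algorithms

Let $s_1\ge\dots\ge s_K$ be the leading singular values of $A$, with unit singular vectors $\hat U_k,\hat V_k$. Put $y_k=\sqrt{\sigma m}\,(\hat U_k,\hat V_k)$, so that $My_k=s_ky_k$, and take $y_1\ge0$. Where $y_1(v)>0$, define
$$r(v)=\big(y_2(v),\dots,y_K(v)\big)/y_1(v).$$

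**Algorithm 1** (D-SCORE with intersection and attachment; WLJ).

1. Let $S_l$ and $S_r$ be the largest components of $AA^T$ and $A^TA$. The *core* is $S=S_l\cap S_r$.
2. For $i\in S$, form the row $\hat R_i=(r(i^+),r(i^-))$.
3. Truncate its entries to $[-T_n,T_n]$, obtaining $\tilde R_i$.
4. Choose $z_1,\dots,z_K$ minimizing $\sum_{i\in S}\min_k\|\tilde R_i-z_k\|^p$, and assign each core node to a nearest center.
5. Attach each remaining node to the cluster with which it shares the most edges.

WLJ use $p=2$, which is $k$-means. We also treat $p=1$, which is $k$-medians, and we allow $T_n=\infty$. As in WLJ, step 4 means a global minimizer. Step 5 does not change the labels of core nodes, so we state all results for the core.

## 4. Main Results

### 4.1 The Tail of the Ratios

Proposition 1 controls the ratios at hubs. Proposition 2 describes the graph far from the hubs, and Proposition 3 propagates the ratios outward. Together they give Theorem 1. The proofs are in Appendix A.

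**Proposition 1.** *Whp $s_k=(1+o(1))\sigma_k(\Omega)\asymp\sigma$ for $k\le K$, and $s_1$ is simple. Moreover, whp there are numbers $|\alpha_k(a)|\le C$, with $\alpha_1(a)\ge c$, such that uniformly in $v$,*
$$|y_k(v)-\alpha_k(\tau(v))\,x_v|\le o(1)(x_v+\Delta).\tag{1}$$
*The points $\nu_a=(\alpha_k(a)/\alpha_1(a))_{k=2}^K$ of the $K$ sender types are at mutual distance at least $c$. At least one of them has last coordinate of modulus at least $c$.*

In particular $r(v)=\nu_{\tau(v)}+o(1)$ at every hub.

Let the *depth* $L(v)$ be the distance from $v$ to $H$ in $G$. Put $F_j=\{L>j\}$ and $F_\infty=\{L=\infty\}$. Our two key quantities are
$$\lambda_n=\frac{\sigma_K(\Omega)}{\sigma_1(\Omega)},\qquad \rho_n=\big\|\big(\Omega(i,j)\big)_{i\notin S_l,\ j\notin S_r}\big\| .$$

**Proposition 2.**

(a) *Whp the vertices of finite depth form one component, which is the support of $y_1$. Its senders and receivers are $S_l$ and $S_r$, and each community has at least $cn$ core nodes.*

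(b) *Every subsequence has a further subsequence along which $\lambda_n\to\lambda\in(0,1)$ and $\rho_n$ converges in probability to a constant $\rho\in[0,1)$. Along it, for each $\bar\rho>\rho$ there is a fixed $J$ with $\|P_{F_J}\|\le\bar\rho$ whp. If the expected average degree diverges, then $\rho=0$.*

From now on we assume that the limits $\lambda$ and $\rho$ exist, and we set
$$\kappa=\frac{\log(1/\rho)}{\log(1/\lambda)}\in(0,\infty].$$

Let $\ell_J(v)$ be the largest number of vertices on a self-avoiding path that starts at $v$ and lies in $F_J$. It is zero if $v\notin F_J$.

**Proposition 3.** *Fix $J$. Whp the following hold for all $v$ of finite depth.*

(a) $\|r(v)\|\le C_J\,(\lambda^{-1}+o(1))^{\ell_J(v)}$.

(b) *Suppose that $v\notin H$, that all hubs adjacent to its component in $G-H$ have type $a$, and that the last coordinate of $\nu_a$ has modulus at least $c$. Then $\|r(v)\|\ge\frac c2\,(s_1/s_K)^{L(v)}$.*

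Let $N_n(t)$ be the number of core nodes with $\|\hat R_i\|>t$.

**Theorem 1** (Power law on the core).

(a) *For every $0<p<\kappa$, we have $n^{-1}\sum_{i\in S}\|\hat R_i\|^p=O_P(1)$.*

(b) *Suppose that $\rho>0$ and Assumption 3 holds. For every $p>\kappa$,*
$$\inf_{1\le t\le n^{1/p}}\ t^pN_n(t)/n$$
*is bounded away from zero in probability. Consequently $\max_{i\in S}\|\hat R_i\|=n^{1/\kappa+o_P(1)}$.*

The population ratios are bounded. The empirical ratios are thus polynomially large even on the core and in exact arithmetic.

### 4.2 Performance of D-SCORE on the Core

Note that $\kappa<p$ is equivalent to $\rho>\lambda^p$. The next two theorems are proved in Appendix B.

**Theorem 2** (Collapse threshold). *Suppose that $\rho>0$, Assumption 3 holds, and $T_n\to\infty$. Run Algorithm 1 with $p\in\{1,2\}$.*

(a) *If $\rho>\lambda^p$, one cluster contains all but $o_P(n)$ core nodes. Whp it contains every node whose two vertices are hubs.*

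(b) *If $\rho<\lambda^p$, the fraction of the core in the smallest cluster is bounded away from zero in probability.*

In case (a), the rows of the hub nodes concentrate at $K$ separated points by Proposition 1, and the algorithm still merges them. This happens however slowly $T_n$ grows.

**Theorem 3** (Error bound without truncation). *Suppose that $\rho<\lambda^2$ and*
$$\frac1n\sum_{i=1}^n\min\Big\{1,\ d_i,\ \frac{Z}{\sigma d_i}\Big\}\to0.\tag{2}$$
*Let $p=2$ and $T_n\to\infty$, with $T_n=\infty$ allowed. Up to a permutation of labels, the number of misclustered core nodes is*
$$O_P\Big(\sum_{i=1}^n\min\big\{d_i,\ e^{-cd_i\sigma/Z}\big\}\Big).$$

Condition (2) allows a positive fraction of nodes with $d_i\to0$, since step 1 removes nearly all of them.

For comparison, under our assumptions the bound $CT_n^2\log(n)\,err_n$ in Theorem 1 of WLJ is at least of order $nT_n^2Z\log n/(\sigma\min_id_i)$. Whenever their bound is below $n$, Theorem 3 gives exact recovery whp. Our assumptions do add to theirs a positive $B$, comparable $\|\theta\|$ and $\|\delta\|$, and the margin $\epsilon_0$.

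## 5. A Two-Level Example

Let $K=2$, $0<\lambda<1$, and
$$B=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.$$
Let $\theta=\delta$ take two values, each split equally between the communities. *Light* nodes have expected out-degree tending to $d\in(0,\infty)$. *Heavy* nodes have expected out-degree $d_H$, where $\log^2n\le d_H\ll\sqrt n$. Their share of $\|\theta\|_1$ tends to $\gamma\in(0,1)$.

**Theorem 4** (Threshold for beating a random guess). *Let $e_n$ be the misclustered fraction of the core for Algorithm 1 with $p=2$.*

(a) *If $T_n\to\infty$ and $(1-\gamma)de^{-d}>\lambda^2e^{-\lambda^2}$, then $e_n\to1/2$ in probability.*

(b) *If $T_n\to\infty$ and $(1-\gamma)de^{-d}<\lambda^2e^{-\lambda^2}$, then $e_n\le1/2-c$ whp.*

(c) *If $T_n$ is a positive constant, then $e_n\le1/2-c$ whp for all $d,\gamma,\lambda$.*

The proof is in Appendix C.

For instance, take $\gamma=1/2$ and $\lambda=3/7$, which corresponds to the symmetric block matrix simulated by WLJ. Then $\lambda^2e^{-\lambda^2}\approx0.153$. For $d=0.4,\ 1,\ 2$, the quantity $(1-\gamma)de^{-d}$ is about $0.134,\ 0.184,\ 0.135$. With $T_n=\log n$, D-SCORE is therefore asymptotically informative at $d=0.4$, uninformative at $d=1$, and informative again at $d=2$.

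## 6. Conclusion

Restricting D-SCORE to the core removes the zero denominators but leaves a power-law tail of index $\log\rho/\log\lambda$. A diverging truncation level is not needed to prevent collapse when this index exceeds two, and cannot prevent it when the index is below two. In the two-level model a constant level does prevent it. We have not treated the critical case $\rho=\lambda^p$, local minima of $k$-means, or the regularized Laplacian.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Proposition 1

The nonzero singular values of $\Omega/\sigma$ are those of the matrix with entries $\|\theta^{(k)}\|B(k,l)\|\delta^{(l)}\|/\sigma$. This matrix ranges over a compact set of positive non-singular matrices. By Perron's theorem,
$$\sigma_K(\Omega)\asymp\sigma_1(\Omega)\asymp\sigma_1(\Omega)-\sigma_2(\Omega)\asymp\sigma .\tag{3}$$
The matrix Bernstein inequality gives $\|W\|\le C\sqrt{Z\log n}=o(\sigma)$ whp, as in Lemma A.2 of WLJ. Weyl's inequality now gives the claims about $s_k$.

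**The coefficients.** Let $g_k=Py_k/s_k$. It has the form $g_k(v)=\alpha_k(\tau(v))x_v$, and $\|g_k-y_k\|=\|Wy_k\|/s_k=o(\sqrt{\sigma m})$. On either side of $G$, the vectors $g_k/\sqrt{\sigma m}$ are therefore orthonormal up to $o(1)$. So the $K\times K$ matrix $(\alpha_k(a))$ of that side has all singular values of order one.

Since $y_1\ge0$ and $B$ is positive, the $\alpha_1(a)$ on one side are nonnegative and comparable, hence at least $c$. The matrix with rows $(1,\nu_a)$ thus has least singular value at least $c$. This gives both claims about $\nu_a$.

**The entrywise bound.** We have $y_k=(I-W/s_k)^{-1}g_k$. Let $f$ be the restriction of $x$ to one type and put $z=(I-W/s)^{-1}f$. It suffices to prove $|z(v)-f(v)|=o(x_v+\Delta)$ uniformly in $v$ and $s\in[c\sigma,C\sigma]$. Since $\|\partial z/\partial s\|\le Cn$, we may restrict $s$ to a grid of mesh $1/n$, which has $O(n^2)$ points.

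Let $W^{(v)}$ be $W$ with row and column $v$ set to zero. Put $z^{(v)}=(I-W^{(v)}/s)^{-1}f$ if $\|W^{(v)}\|\le s/2$, and $z^{(v)}=0$ otherwise. This vector is independent of the column $W_v$ and has norm at most $C\sqrt{\sigma m}$. As $P_{uv}\le2Zx_v/m$, Bernstein's inequality gives, whp for all $v$ and all grid points,
$$|\langle W_v,z^{(v)}\rangle|\le C\sqrt{x_vZ\sigma\log n}+C\|z^{(v)}\|_\infty\log n .$$

When $\|W\|\le s/2$ we have $z^{(v)}(v)=f(v)$ and
$$z-z^{(v)}=s^{-1}(I-W/s)^{-1}\big(\langle W_v,z^{(v)}\rangle e_v+f(v)W_v\big).$$
Put $\Delta_0=Z\log n/\sigma$. Use $\|z^{(v)}\|_\infty\le\|z\|_\infty+\|z-z^{(v)}\|$ and $\log n\ll\sigma$ to obtain
$$|z(v)-f(v)|\le\|z-z^{(v)}\|\le C\sqrt{x_v\Delta_0}+C\frac{\log n}{\sigma}\|z\|_\infty+o(x_v).$$
Maximizing over $v$ gives $\|z\|_\infty\le3Z$. The right side is then at most $C\sqrt{x_v\Delta_0}+C\Delta_0+o(x_v)=o(x_v+\Delta)$. ∎

### A.2 Proof of Proposition 2

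Explore $G$ breadth-first from $H$. Given the layers of depth at most $j$, the edges inside $F_j$ and those between $F_j$ and layer $j$ are unexposed. They remain independent with their original probabilities.

For a set $F$, put $\mu_a(F)=m^{-1}\sum_{v\in F,\,\tau(v)=a}x_v^2$. Then $\|P_F\|$ is the spectral radius of $b\,\mathrm{diag}(\mu(F))$.

**Step 1: fixed depths.** Let $\pi_{n,a}$ put mass $x_v/m$ at the point $x_v$ for each $v$ of type $a$. Pass to a subsequence along which $\pi_{n,a}\to\pi_a$ weakly on $[0,\infty]$, $x(H_a)/m\to h_a>0$, and $\lambda_n\to\lambda$. By (3), $0<\lambda<1$. Also $\pi_a(\{\infty\})\ge h_a$.

For a positive vector $\zeta$ define
$$\Phi(\zeta)=b\,\Big(\int(1-e^{-x\zeta_a})\,\pi_a(dx)\Big)_a .$$
This map is increasing and bounded, and $\Phi\ge bh>0$. So the iterates $\zeta^{(0)}=bh$, $\zeta^{(j+1)}=\Phi(\zeta^{(j)})$ increase to a fixed point $\zeta$. Set $\zeta^{(-1)}=0$.

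We claim that for each $j\ge1$, the part of $\pi_{n,a}$ coming from $F_j$ converges in probability, with all moments, to $e^{-x\zeta_a^{(j-1)}}\pi_a(dx)$. Since $\mathbb P(v\in F_1)\le e^{-cx_v}$, it is enough to test against continuous functions with compact support in $[0,\infty)$. For these the claim also holds at $j=0$.

Assume it holds up to $j$. Then $b$ times the vector of type masses $x(\cdot)/m$ of $\{L\le j\}$ tends to $\zeta^{(j)}$. The vertices $v\in F_j$ stay in $F_{j+1}$ independently, with probabilities
$$\prod_{L(u)=j}(1-P_{uv})=\exp\big(-x_v(\zeta^{(j)}-\zeta^{(j-1)})_{\tau(v)}\big)+o_P(1).$$
This is uniform over bounded $x_v$, because $P_{uv}\le x_v/\sqrt m$. The conditional variance of each test integral is $O(1/m)$, and the claim follows for $j+1$.

Hence the limit of $\mu(F_j)$ decreases, as $j\to\infty$, to
$$\mu^*_a=\int_{[0,\infty)} xe^{-x\zeta_a}\,\pi_a(dx).\tag{4}$$

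**Step 2: subcriticality.** Let $D=\mathrm{diag}(\mu^*)$ and let $\rho$ be the spectral radius of $bD$. Use $ue^{-u}\le1-e^{-u}$ and separate the mass at infinity. This gives
$$bD\zeta\le\Phi(\zeta)-bh=\zeta-bh,$$
so $\rho<1$. For $\bar\rho\in(\rho,1)$ and large fixed $J$, Step 1 gives $\|P_{F_J}\|\le\bar\rho$ whp.

If the expected average degree diverges, then $m/n\to\infty$. Each $\pi_a$ is then concentrated at infinity, so $\rho=0$.

**Step 3: infinite depth.** A vertex of $F_J$ has finite depth only if a self-avoiding path in $F_J$, followed by one edge, joins it to layer $J$. Put $\epsilon_J=x(\{L=J\})/m$. On $\{\|P_{F_J}\|\le\bar\rho\}$, summing over such paths bounds the conditional mean of $\|\mu(F_J)-\mu(F_\infty)\|_1$ by
$$\frac{\epsilon_J}{1-\bar\rho}\Big(\frac1m\sum_{v\in F_1}x_v^4\Big)^{1/2}\Big(\frac1m\sum_{v\in F_1}x_v^2\Big)^{1/2}.$$
The last two factors converge to finite limits. The limits of the $\epsilon_J$ sum to at most one, so they tend to zero. Therefore $\mu(F_\infty)\to\mu^*$ and $\|P_{F_\infty}\|\to\rho$ in probability.

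**Step 4: the core.** Since $s_1$ is simple, the support of $y_1$ is one component of $G$. By (1) it contains $H$, so it equals $\{L<\infty\}$.

The events "$v$ is a hub or has a hub neighbor" are independent, and have probability at least $1-e^{-cx_v}$. So whp each community has at least $cn$ nodes with both twins in this component.

On $\{\|P_{F_J}\|\le\bar\rho\}$, the conditional mean number of self-avoiding paths in $F_J$ is at most $2n/(1-\bar\rho)$. All other components therefore have $O_P(\sqrt n)$ vertices. The components of $AA^T$ and $A^TA$ are the sender and receiver sets of the components of $G$. This proves (a) and shows that $\rho_n=\|P_{F_\infty}\|$ whp, which completes (b). ∎

### A.3 Proof of Proposition 3

Work on the event of Proposition 1. By Chernoff's bound we may also assume that every non-hub has degree at most $2\Delta$.

**Bounded depth.** By (1), $|y_k|\le Cy_1$ on $H$ and $|y_k|\le C\Delta$ off $H$. Applying $s_ky_k=My_k$ at non-hubs gives, by induction on $j$,
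$$|y_k(v)|\le C(s_1/s_k)^j\,y_1(v)+C\Delta\,(2\Delta/s_k)^j\qquad\text{for all }v .$$
Following a shortest path to $H$ gives $y_1(v)\ge c\Delta s_1^{-L(v)}$. Take a fixed $j>J/\epsilon_0$ and recall that $\Delta/s_k\le C\sigma^{-\epsilon_0}$. Then
$$|y_k(v)|\le C_J\,y_1(v)\qquad\text{whenever }L(v)\le J.\tag{5}$$

**Walk expansion.** Let $F$ be a set of non-hubs and let $v\in F$. Iterating the eigenvalue equation gives
$$y_k(v)=\sum_\omega s_k^{-|\omega|}\,y_k(\mathrm{end}\,\omega).\tag{6}$$
The sum runs over walks from $v$ stopped at their first vertex outside $F$, and $|\omega|$ counts edges. It converges absolutely because $2\Delta<s_k$.

For (b), let $F$ be the component of $v$ in $G-H$. Every walk has length at least $L(v)$ and ends in $H_a$. There $y_K/y_1$ has constant sign and modulus at least $c/2$. Compare (6) for $k=K$ and $k=1$ term by term.

For (a), by (5) we may assume $v\in F_J$. Take $F=F_J$ and cut each walk at its last visit to $v_1=v$. Call the next vertex $v_2$, cut at the last visit to $v_2$, and so on. This decomposes the walk uniquely into a self-avoiding path $\chi=(v_1,\dots,v_\ell,u)$ with $u\notin F_J$, and a closed walk at each $v_i$ inside $F_J\setminus\{v_1,\dots,v_{i-1}\}$.

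With weight $s^{-1}$ per edge, the closed walks at $v_i$ have total weight between $1$ and $(1-2\Delta/s)^{-1}$. So the walks with a given $\chi$ have total weight $w_\chi(s)\in[s^{-\ell},(s-2\Delta)^{-\ell}]$. Hence
$$w_\chi(s_k)\le\Big(\frac{s_1}{s_K-2\Delta}\Big)^{\ell_J(v)}w_\chi(s_1).$$
Insert this in (6) and apply (5) at $u$. ∎

### A.4 Proof of Theorem 1

It suffices to argue along the subsequences of Section A.2.

**Part (a).** Choose $\beta>1/\lambda$ and $\bar\rho>\rho$ with $\beta^p\bar\rho<1$, and take $J$ from Proposition 2. Given $F_J$, the expected number of self-avoiding paths with $\ell$ vertices in $F_J$ is at most $2n\|P_{F_J}\|^{\ell-1}$. On $\{\|P_{F_J}\|\le\bar\rho\}$,
$$\mathbb E\Big[\sum_v\beta^{p\ell_J(v)}\,\Big|\,F_J\Big]\le2n+2n\sum_{\ell\ge1}\beta^{p\ell}\bar\rho^{\,\ell-1}\le Cn .$$
Proposition 3(a) and Markov's inequality finish the proof.

**Part (b).** Choose $\epsilon>0$ and $\beta\in(1,1/\lambda)$ so that $\rho_1=(1-\epsilon)^3\rho$ satisfies
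$$p':=\log(1/\rho_1)/\log\beta<p.$$
Fix a sender type $a$. Let $\mathcal E$ be the union of the components of $G-H$ that have no edge to $H\setminus H_a$. It contains $F_\infty$. Given $\mathcal E$, the edges inside $\mathcal E\cup H_a$ are independent with their original probabilities, because the event that $\mathcal E$ equals a given set does not involve them.

*Step 1: a reserve of vertices.* By Assumption 3, one side of $G$ has at least $cn$ vertices with $c\le x_v\le C$ whose twins have weight at least $c$. Let $\mathcal T$ consist of those that lie in $\mathcal E$ and whose twins do not. These twins have finite depth.

For each of the $cn$ vertices, consider the event that it is isolated and that its twin is a hub or is adjacent to $H\setminus H_a$. These events use disjoint sets of edges. They have probability at least $c$, since $H\setminus H_a$ has mass of order $m$ on both sides. Together with Section A.2, this shows that for a large constant $x_0$, whp the set $U=F_\infty$ satisfies
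$$|U\cap\mathcal T|\ge cn,\qquad \mu(\{v\in U:x_v\le x_0\})\ge(1-\epsilon)\mu^*.\tag{7}$$
Every superset of $F_\infty$ then satisfies (7).

*Step 2: growth of the layers.* Put $\mathcal E_0=H_a$, $\mathcal E_\ell=\mathcal E\cap\{L=\ell\}$ for $\ell\ge1$, and $U_\ell=\mathcal E\cap F_\ell\supseteq F_\infty$. The $\mathcal E_\ell$ are the breadth-first layers from $H_a$ inside $\mathcal E\cup H_a$. Let $Y_\ell$ be the vector of type masses $x(\cdot)/m$ of $\mathcal E_\ell$. We compare it with
$$\underline Y_\ell=\eta\,(1-\epsilon)^{3\ell}(Db)^\ell e_a ,$$
where $\eta>0$ is a small constant.

Let $\phi\ge0$ be a Perron vector, so that $bD\phi=\rho\phi$. Since $\rho>0$, the vector $D\phi$ is nonzero on some side. Positivity of $B$ makes $\phi$ positive on the other side. As $\rho>0$ forces $D$ to be nonzero on both sides, $\phi$ is positive everywhere.

Now $\phi^T\underline Y_\ell=\eta\phi_a\rho_1^\ell$, and $\underline Y_\ell$ is supported on one side, alternating with $\ell$. Hence all coordinates of $b\underline Y_\ell$ on the opposite side are of order $\eta\rho_1^\ell$. So are all nonzero coordinates of $\underline Y_{\ell+1}$. Fix $\eta$ so that $Y_0\ge\underline Y_0$ and $x_0\|b\underline Y_\ell\|_\infty\le\epsilon$ for all $\ell$.

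Condition on $\mathcal E$ and its layers up to $\ell$. Suppose that $Y_\ell\ge\underline Y_\ell$ and that $U_\ell$ satisfies (7). The vertices $v\in U_\ell$ with $x_v\le x_0$ enter $\mathcal E_{\ell+1}$ independently, with probabilities at least
$$1-\exp\big(-x_v(b\underline Y_\ell)_{\tau(v)}\big)\ge(1-\epsilon)\,x_v\,(b\underline Y_\ell)_{\tau(v)} .$$
Their expected contribution to $Y_{\ell+1}$ is at least $\underline Y_{\ell+1}/(1-\epsilon)$. By Chernoff's bound, the following hold except with probability $C\exp(-cn\rho_1^\ell)$:

- $Y_{\ell+1}\ge\underline Y_{\ell+1}$;
- $|\mathcal E_{\ell+1}\cap\mathcal T|\ge cn\rho_1^\ell$, if this layer is on the side of $\mathcal T$.

By induction and a union bound, whp both hold for all $\ell$ with $n\rho_1^\ell\ge\log^2n$ and all $K$ choices of $a$.

*Step 3: conclusion.* Choose $a$ so that the last coordinate of $\nu_a$ has modulus at least $c$. Each vertex of $\mathcal E_\ell\cap\mathcal T$ belongs to a core node, whose row has norm at least $c\beta^\ell$ by Proposition 3(b).

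Given $1\le t\le n^{1/p}$, take the least $\ell\ge1$ of the right parity with $c\beta^\ell>t$. Then $\rho_1^\ell\asymp t^{-p'}$, and $nt^{-p'}\ge n^{1-p'/p}\gg\log^2n$. So Step 2 applies and gives $N_n(t)\ge cnt^{-p'}\ge cnt^{-p}$.

Taking $t=n^{1/p}$ bounds the maximum from below. Part (a) bounds it from above. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Let $Q_n$ be the empirical law of the truncated core rows, and measure all costs as averages under $Q_n$. Choose $0<p_1<\kappa<p_2<p_3$, with $p_3<p$ in case (a) and $p_1>p$ in case (b).

Truncation does not increase norms, and it preserves the inequality $\|\hat R_i\|>t$ when $t<T_n$. By Theorem 1, outside an event of arbitrarily small probability there is a constant $\Gamma$ with
$$\int\|z\|^{p_1}dQ_n\le\Gamma,\qquad Q_n(\|z\|>t)\ge t^{-p_2}/\Gamma\quad(1\le t\le t_n),\tag{8}$$
where $t_n\to\infty$. The rest of the proof is deterministic.

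**Gain from a new center.** Let $\mathcal A_j=\{2^j<\|z\|\le2^{j+1}\}$. If $j'$ is large and $j''$ is large in terms of $j'$, then for large $n$,
$$\sum_{j=j'}^{j''}Q_n(\mathcal A_j)\ge2^{-p_2j'}/\Gamma-\Gamma2^{-p_1j''}>\sum_{j\ge j'}2^{-p_3j}.$$
Hence for each $j_0$ there is $j_1$, independent of $n$, such that at least $4K+1$ indices $j\in[j_0,j_1]$ have $Q_n(\mathcal A_j)\ge2^{-p_3j}$.

Given at most $K$ centers, for one of these indices no center has norm in $[2^{j-1},2^{j+2}]$. All points of $\mathcal A_j$ are then at distance at least $2^{j-1}$ from the centers. Cover $\mathcal A_j$ by a bounded number of sets of diameter $2^{j-2}$, and put a new center in the heaviest one. The cost drops by at least
$$c\,2^{(p-p_3)j}\qquad\text{for some }j\in[j_0,j_1].\tag{9}$$

**Case (b).** The optimal cost is bounded by (8), so the center of a largest cluster has bounded norm. Let a different, smallest cluster have mass $w$. Delete its center and move its points to the largest cluster. By Hölder's inequality this costs at most $Cw^{1-p/p_1}$. Optimality forces this to be at least the gain (9), which is bounded below. So $w$ is bounded below.

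**Case (a).** Now (9) can be made arbitrarily large by the choice of $j_0$. Fix any $t_0$ with $\Gamma t_0^{-p_1}\le1/(20K^2)$. Let $z$ be the center of a largest cluster. Suppose that a row of norm at most $t_0$ lies in another cluster, with center $z'$. Then $\|z'\|\le\|z\|+2t_0$.

We claim that $\|z\|\le3t_0$. For $p=1$, at least $19/20$ of the largest cluster has norm at most $t_0$. If $\|z\|>3t_0$, the origin would be a better center for it.

For $p=2$, the center $z$ is the cluster mean. Suppose $\|z\|>3t_0$. Split the cluster into its part of norm at most $t_0$, with mass $w_1\ge1/(2K)$ and mean $z_1$, and the rest, with mass $0<w_2\le1/(20K^2)$. Giving each part its own mean saves
$$\frac{w_1(w_1+w_2)}{w_2}\|z_1-z\|^2\ge\frac{40}9\|z\|^2 .$$
Then moving the first part to $z'$ costs at most $\|z_1-z'\|^2\le4\|z\|^2$. This contradicts optimality and proves the claim.

It follows that deleting $z'$ and moving its cluster to $z$ costs at most $\|z-z'\|^p\le(8t_0)^p$. For large $j_0$ this is less than (9), a contradiction.

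So for large $n$, all rows of norm at most $t_0$ lie in the largest cluster. As $t_0$ is arbitrary, (8) shows that the other clusters have vanishing mass. The rows of hub nodes are bounded by Proposition 1, so they lie in the largest cluster. ∎

### B.2 Proof of Theorem 3

Let $X_a(v)=\sum_{\tau(u)=a}M_{vu}x_u$. Its summands are at most $2Z$, its mean is at most $C\sigma x_v$, and its variance is at most $CZ\sigma x_v$. Call $v$ *$\epsilon$-typical* if its degree is at most $2x_v$ and $|X_a(v)-\mathbb EX_a(v)|\le\epsilon\sigma x_v$ for all $a$. By Bernstein's inequality this fails with probability at most $C\exp(-c\epsilon^2x_v\sigma/Z)$.

Recall that $g_k=Py_k/s_k$. For typical $v$, inequality (1) gives
$$s_ky_k(v)=(Mg_k)(v)+o(\sigma x_v)=(Pg_k)(v)+O(\epsilon\sigma x_v)=s_kg_k(v)+O(\epsilon\sigma x_v).$$
Thus $\|r(v)-\nu_{\tau(v)}\|\le C\epsilon$ for small $\epsilon$.

Call a node *bad* if neither twin is isolated and at least one is atypical. Node $i$ is bad with probability at most $C\min\{d_i,e^{-c\epsilon^2d_i\sigma/Z}\}$. By (2) there are $o_P(n)$ bad nodes for each fixed $\epsilon$.

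Put $\bar\nu_k=(\nu_{(k,+)},\nu_{(k,-)})$. Since $\kappa>2$, Theorem 1(a) and Hölder's inequality show that bad nodes contribute $o_P(n)$ to the sum below. Letting $\epsilon\to0$ yields
$$\sum_{i\in S}\|\tilde R_i-\bar\nu_{c_i}\|^2=o_P(n).$$
The optimal $k$-means cost is therefore $o_P(n)$. Each community has at least $cn$ core nodes, so each of the $K$ separated points $\bar\nu_k$ has a center within $o_P(1)$. This accounts for all the centers.

For a small fixed $\epsilon$, whp only bad nodes are then misclustered. Markov's inequality bounds their number. ∎

## Appendix C. Proof of Theorem 4

Here $\sigma\asymp Z\asymp d_H$ and $\lambda_n=\lambda$. Assumptions 1–3 hold with $\Delta=\log^{3/2}n$ and $\epsilon_0=1/5$, and the hubs are the heavy vertices.

Each $\pi_a$ has mass $(1-\gamma)/4$ at $4d$ and mass $\gamma/4$ at infinity. All coordinates of $\zeta$ are equal. Formula (4) gives $\rho=(1-\gamma)de^{-4d\zeta}$, and the fixed-point equation gives $4d\zeta=d-\rho$. Therefore
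$$\rho e^{-\rho}=(1-\gamma)de^{-d}.$$
Since $ue^{-u}$ increases on $[0,1]$, the inequalities in (a) and (b) say $\rho>\lambda^2$ and $\rho<\lambda^2$.

**The limit law.** Encode the communities as spins $\pm1$. Consider a tree with a light root of spin $\xi$, in which each light individual has a Poisson$(d)$ number of children. Each child is heavy with probability $\gamma$. Independently, it copies its parent's spin with probability $\lambda$ and otherwise draws a uniform spin.

Condition on some individual being heavy, and let $L$ be the first generation containing one. Define
$$X^\xi=\lambda^{-L}\times(\text{average spin of the heavy individuals in generation }L).$$

Explore $G$ to a fixed depth from the four vertices of two light nodes, expanding only light vertices. All edge probabilities involved are $o(1)$, and the number of vertices found is $O_P(1)$. So the explorations can be coupled whp with four independent unconditioned trees.

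At a vertex $v$ of depth $L$, the quantity $s_k^Ly_k(v)$ is the sum of $y_k$ over the ends of all walks of length $L$ from $v$. Each heavy vertex of generation $L$ ends exactly one such walk. By (1) and the Davis–Kahan theorem, a heavy vertex $u$ of spin $\xi_u$ has $y_1(u)=(1+o(1))x_u$ and, up to a global sign, $y_2(u)=(\xi_u+o(1))x_u$. The other $O_P(1)$ walks end at light vertices, where $y_k=o(d_H)$. Hence $r(v)=X^\xi+o_P(1)$ under the coupling.

By Step 3 of Section A.2, vertices of large finite depth form an arbitrarily small fraction. Chebyshev's inequality now shows that the empirical law of (spin, row) on the core converges weakly in probability to the law of $(\xi,X_1^\xi,X_2^\xi)$. Here $\xi$ is uniform and the two trees are independent given $\xi$. In particular the communities have asymptotically equal shares of the core, so Theorem 2(a) proves (a).

**Reduction for (b) and (c).** Let $T=\lim T_n\in(0,\infty]$. From now on truncate $X_j^\pm$ to $[-T,T]$, and put $Y=(X_1^\xi,X_2^\xi)$. The empirical law of the truncated rows converges in probability to that of $Y$ in the quadratic Wasserstein metric. This follows from Theorem 1(a) in case (b) and from boundedness in case (c).

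We use the following facts about 2-means for a non-degenerate law with finite second moment (Pollard, 1982; Graf and Luschgy, 2000, Section 4).

- The optimal pairs of centers form a nonempty compact set. Optimal pairs for laws converging in the above metric approach this set.
- Optimal centers are distinct and are the means of their cells. Both cells have positive mass, and their common boundary has mass zero.

It thus suffices to show that every optimal partition for $Y$ is correlated with $\xi$.

Since $\mathbb EY=0$, optimal centers have the form $h_1e,h_2e$ with $\|e\|=1$ and $h_1>h_2$. With $t=(h_1+h_2)/2$, their cost is
$$\mathbb E\|Y\|^2+h_2^2-2(h_1-h_2)\,\mathbb E(\langle e,Y\rangle-t)_+ .\tag{10}$$
The second fact gives $|t|<(|e_1|+|e_2|)T$. Choose $\ell$ so that $u=\min(\lambda^{-\ell},T)$ satisfies $|t|<(|e_1|+|e_2|)u$.

Couple $X_j^+$ and $X_j^-$ by changing only the root spin, so that $X_j^+\ge X_j^-$. With positive probability, both trees are single paths to a heavy individual in generation $\ell$, with all spins copied. Call this event $\mathcal G$. On it, $X_j^\pm=\pm u$.

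**The coordinates of $e$ do not have opposite signs.** Suppose they do. Changing the signs of $e,h_1,h_2$ and relabeling if necessary, assume $e_1>0>e_2$. Put $\psi(v_1,v_2)=(e_1v_1+|e_2|v_2-t)_+$. Since $X_j^-$ has the law of $-X_j^+$, replacing $e_2$ by $|e_2|$ changes the last expectation in (10) by
$$\tfrac12\,\mathbb E\big[\psi(X_1^+,X_2^+)+\psi(X_1^-,X_2^-)-\psi(X_1^+,X_2^-)-\psi(X_1^-,X_2^+)\big].$$
The bracket is nonnegative by convexity. On $\mathcal G$ it equals
$$(e_1+|e_2|)u-\max\big\{|t|,\ \big|e_1-|e_2|\big|u\big\}>0 .$$
So the replacement lowers the cost, a contradiction.

We may therefore take $e_1,e_2\ge0$. Then $e_1X_1^++e_2X_2^+\ge e_1X_1^-+e_2X_2^-$, and on $\mathcal G$ these two numbers lie on opposite sides of $t$. Hence
$$\mathbb P(\langle e,Y\rangle>t\mid\xi=+1)>\mathbb P(\langle e,Y\rangle>t\mid\xi=-1).$$
Every optimal partition thus has error below $1/2$. The error is continuous at optimal pairs, because their boundaries have mass zero. Compactness makes the bound uniform, which proves (b) and (c). ∎
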